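# A Convex Programming Approach to Nearest Commuting Matrices with an $O(\sqrt{\log n})$ Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse semidefinite programming leads to the problem of approximating $d$ self-adjoint matrices of order $n$, in the Frobenius norm, by commuting matrices whose joint eigenvalues lie in a closed set $\Gamma\subseteq\mathbb R^d$. Joint diagonalization and the nearest normal matrix problem are special cases. For rational data we give a randomized polynomial-time algorithm whose error is at most $O(\sqrt{\log n})$ times the least possible error, plus a prescribed additive tolerance. The factor depends on neither $d$ nor $\Gamma$, and $\Gamma$ enters only through $n$ nearest-point computations in $\mathbb R^d$ at the end. For fixed $d$ the algorithm is deterministic. To our knowledge, the best previous factor for the nearest normal matrix was $\sqrt n$. The method solves a sequence of semidefinite programs and rounds the last solution. Its analysis rests on a global error bound for a concave penalty function. We show that the logarithm in this error bound is necessary for pairs of complex Hermitian matrices.

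*Keywords:* Inverse semidefinite programming; joint diagonalization; nearest normal matrix; penalty function; error bound; approximation algorithm.

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $T=(T_1,\dots,T_d)$ be a tuple of self-adjoint $n\times n$ matrices over $\mathbb F$, with $\|T\|^2=\sum_l\|T_l\|_F^2$. For a nonempty closed set $\Gamma\subseteq\mathbb R^d$, let $\mathcal N(\Gamma)$ consist of the tuples
$$N=\sum_{i=1}^n\gamma_iu_iu_i^*,\qquad\text{that is,}\qquad N_l=\sum_{i=1}^n\gamma_{i,l}u_iu_i^*,$$
where $(u_i)$ is an orthonormal basis of $\mathbb F^n$ and every $\gamma_i$ belongs to $\Gamma$. We study the problem
$$D_\Gamma(T):=\min\{\|T-N\| : N\in\mathcal N(\Gamma)\}.\tag{1}$$
When $\Gamma=\mathbb R^d$ we write $D(T)$.

Our starting point is the work of Wu *et al.* (2016). They ask for the smallest change of the data $(c^0,B^0)$ that makes a given point $x^0$ optimal for $\min\{c^Tx: B-\mathcal Ax\succeq0\}$. With $U^0=\mathcal Ax^0-B^0$, the optimality conditions turn this question into
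$$\min\ f(\Omega,Z):=\tfrac12|\mathcal A^*\Omega+c^0|^2+\tfrac12\|Z+U^0\|^2\quad\text{s.t.}\quad(\Omega,Z)\in\mathcal N(\Gamma),\tag{2}$$
where $\Gamma=\{(\omega,z):\omega,z\ge0,\ \omega z=0\}$. They add a concave penalty, solve a sequence of convex programs, and prove convergence to stationary points when $\mathcal A$ is onto. If $\mathcal A$ is orthogonal, (2) is an instance of (1).

Other sets $\Gamma$ arise in the same way. For the forward problem $\min_x c^Tx+\operatorname{tr}g(B-\mathcal Ax)$, making $x^0$ a Karush–Kuhn–Tucker point gives (2) with $\Gamma=\{(\omega,z):-\omega\in\partial g(z)\}$, by the subdifferential formula of Lewis (1999). This set is closed if, for example, $g$ is locally Lipschitz. The choice $\Gamma=\mathbb R^d$ in (1) is the joint diagonalization problem (Cardoso and Souloumiac, 1996). For $d=2$ and $\mathbb F=\mathbb C$, it asks for the normal matrix nearest to $T_1+\mathrm iT_2$ (Higham, 1989).

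In all these problems the difficulty is the choice of the common eigenbasis. Hou *et al.* (2026) proved that (1) is NP-hard for the complementarity set. They also showed that, for this set, an eigenbasis of $T_1-T_2$ is within a factor $\sqrt2$ of optimal. That guarantee depends on the monotonicity of the complementarity relation.

Much less is known without monotonicity. Jacobi methods (Ruhe, 1987; Cardoso and Souloumiac, 1996) are local methods. A Schur basis approximates the distance to the normal matrices within a factor $\sqrt n$, and this factor is attained (Henrici, 1962; László, 1994). For real symmetric tuples, He and Kressner (2024) analyze eigenbases of random linear combinations and obtain factors polynomial in $n$. Bounds in terms of the commutator, such as that of Kachkovskiy and Safarov (2016), are of Hölder type and give no approximation ratio. We know of no earlier polynomial-time guarantee for $D(T)$ that grows more slowly than a power of $n$.

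In this paper we show that a concave penalty and a sequence of convex programs give a global guarantee for every $d$ and every $\Gamma$. Put
$$L_n:=2\Big(1+\frac12+\dots+\frac1n\Big)-1\le1+2\ln n.$$
For rational $T$ and $\delta\in(0,1]$, our algorithm computes an orthonormal basis in polynomial time. With probability at least $1/2$, for all nonempty closed $\Gamma$ at once, the best $N\in\mathcal N(\Gamma)$ diagonal in this basis satisfies
$$\|T-N\|\le21\sqrt{L_n}\,D_\Gamma(T)+\delta .$$
This is Theorem 4.2. For fixed $d$ and $\varepsilon$, a deterministic version attains the factor $(1+\varepsilon)\sqrt{L_n}$ for $\Gamma=\mathbb R^d$, with the same additive tolerance (Theorem 4.1). The underlying convex relaxation loses at most a factor $L_n$ in squared distance (Theorem 3.1). For complex pairs it can lose a factor of order $\log n$ (Theorem 5.1).

Three limitations should be stated. We do not improve the factor $\sqrt2$ for the complementarity set itself. Theorem 5.1 concerns the relaxation and does not exclude better algorithms. When $d$ is part of the input, the running time is a polynomial of high degree.

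Several ingredients come from other work. The relaxation replaces spectral measures by positive operator valued measures with quadratic cost, as is customary in quantum estimation (Holevo, 1982). De la Salle (2022) rounded nearly projective measures with a constant loss, which corresponds to taking for $\Gamma$ the vertices of a regular simplex. Our rounding derandomizes the sampling procedure of Hough *et al.* (2006) for determinantal processes. Related pivoted orthogonalizations appear in Damle *et al.* (2015). The new point is that one step of this procedure does not increase the expected cost of the remaining problem.

Section 2 collects elementary facts. Section 3 introduces the penalty function and proves the error bound. Section 4 presents the algorithm. Section 5 gives the lower bound, and Sec. 6 concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_p$ for the Schatten $p$-norm and $\|\cdot\|_{\rm op}$ for the spectral norm. For $\gamma\in\mathbb R^d$ and a vector $v$, we put $|(T-\gamma)v|^2=\sum_l|(T_l-\gamma_lI)v|^2$. Running times refer to the bit model. A complex number is called rational if its real and imaginary parts are. Algorithms return a basis $(u_i)$ through its projectors $u_iu_i^*$, which will be rational.

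## 2. Preliminaries

For an orthonormal basis $U=(u_i)$, define
$$t_i=(u_i^*T_lu_i)_{l=1}^d\in\mathbb R^d,\qquad \operatorname{off}_U(T)^2=\sum_l\sum_{i\ne j}|u_i^*T_lu_j|^2 .$$
The function $\operatorname{off}_U$ is a seminorm bounded by $\|\cdot\|$. For arbitrary $\gamma_i\in\mathbb R^d$,
$$\Big\|T-\sum_i\gamma_iu_iu_i^*\Big\|^2=\sum_i|(T-\gamma_i)u_i|^2=\operatorname{off}_U(T)^2+\sum_i|t_i-\gamma_i|^2.\tag{3}$$
Hence $D(T)=\min_U\operatorname{off}_U(T)$. The best element of $\mathcal N(\Gamma)$ diagonal in $U$ is obtained by taking for $\gamma_i$ a point of $\Gamma$ nearest to $t_i$. We denote it by $N_{U,\Gamma}$.

Let $N=\sum_j\beta_jw_jw_j^*$ be a commuting tuple, and put $p_{ij}=|u_i^*w_j|^2$. The contribution of $u_i$ to $\operatorname{off}_U(N)^2$ is the variance of the distribution giving mass $p_{ij}$ to $\beta_j$. Therefore
$$\operatorname{off}_U(N)^2=\frac12\sum_{i,j,k}p_{ij}p_{ik}|\beta_j-\beta_k|^2.\tag{4}$$

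**Definition 2.1.** A *labelled frame* over $\Gamma$ is a finite family $F=(v_a,\gamma_a)_a$ of vectors $v_a$ and labels $\gamma_a\in\Gamma$ such that $\sum_av_av_a^*=I$. Its *cost* for $T$ is
$$c(T,F)=\sum_a|(T-\gamma_a)v_a|^2 .$$

By (3), Problem (1) is the minimization of this cost over the frames that are orthonormal bases.

**Lemma 2.1.** *For every labelled frame $F$ and every commuting tuple $N=\sum_j\beta_jw_jw_j^*$,*
$$\Big(\sum_{a,j}|w_j^*v_a|^2\,|\beta_j-\gamma_a|^2\Big)^{1/2}\le c(T,F)^{1/2}+\|T-N\|.$$

**Proof.** The left side equals $c(N,F)^{1/2}$. Apply the triangle inequality to the family of vectors $(N_l-\gamma_{a,l}I)v_a$, and note that $\sum_a|Ev_a|^2=\|E\|^2$ for every matrix $E$. □

The next lemma shows that a good basis for $\Gamma=\mathbb R^d$ is good for every $\Gamma$.

**Lemma 2.2.** *For every orthonormal basis $U$ and every nonempty closed $\Gamma$,*
$$\|T-N_{U,\Gamma}\|\le2\operatorname{off}_U(T)+D_\Gamma(T).$$

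**Proof.** Use Lemma 2.1 with $F=(u_i,t_i)_i$ and an optimal solution $N$ of (1). Since $\beta_j\in\Gamma$ and $\sum_j|w_j^*u_i|^2=1$, we obtain
$$\Big(\sum_i\operatorname{dist}(t_i,\Gamma)^2\Big)^{1/2}\le\operatorname{off}_U(T)+D_\Gamma(T).$$
The claim follows from (3). □

We also need the lower tail estimate of Achlioptas (2003), with distortion $1/2$.

**Lemma 2.3.** *If the entries of $G\in\mathbb R^{p\times d}$ are independent uniform signs, then for every $x\in\mathbb R^d$,*
$$\Pr\big(|Gx|^2<\tfrac p2|x|^2\big)\le e^{-p/24}.$$

## 3. A Concave Penalty Function and Its Error Bound

Define the mean and the penalty of a labelled frame by
$$N(F)=\sum_a\gamma_av_av_a^*,\qquad\Psi(F)=\sum_a|\gamma_a|^2|v_a|^2-\|N(F)\|^2 .$$
The matrices in $N(F)$ need not commute.

**Lemma 3.1.** *The following statements hold.*

(a) $c(T,F)=\|T-N(F)\|^2+\Psi(F)$. *In particular, $\Psi(F)\ge0$.*

(b) *Every $N\in\mathcal N(\Gamma)$ is the mean of a labelled frame over $\Gamma$ with $\Psi=0$.*

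**Proof.** Expanding the cost and using $\sum_av_av_a^*=I$ gives
$$c(T,F)=\|T\|^2-2\langle T,N(F)\rangle+\sum_a|\gamma_a|^2|v_a|^2 .$$
This is the identity in (a), and $T=N(F)$ gives the inequality. For (b), take a joint eigenbasis of $N$, labelled by the joint eigenvalues. □

Suppose that the labels are restricted to a finite set $\Lambda$, and put $M_\gamma=\sum_{a:\gamma_a=\gamma}v_av_a^*$. In these variables $N(F)$ is linear and $\Psi$ is concave. So $\|T-N(F)\|^2+\rho\Psi(F)$ is a difference of convex functions, as is the penalized objective of Wu *et al.* (2016). At $\rho=1$ the quadratic terms cancel, and the penalized problem becomes a linear semidefinite program:
$$(\mathrm R_\Lambda)\qquad\min\ \sum_{\gamma\in\Lambda}\operatorname{tr}\Big(M_\gamma\sum_l(T_l-\gamma_lI)^2\Big)\quad\text{s.t.}\quad M_\gamma\succeq0,\ \ \sum_{\gamma\in\Lambda}M_\gamma=I .$$
Splitting each $M_\gamma$ into rank-one terms turns any feasible point into a labelled frame of the same cost.

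We convert a frame into a basis one vector at a time. Let $T$ and $F$ be given on a space of dimension $k$. For an index $b$ with $v_b\ne0$, put
$$u_b=\frac{v_b}{|v_b|},\qquad Q_b=I-u_bu_b^*,\qquad T^b=(Q_bT_lQ_b)_l,\qquad F^b=(Q_bv_a,\gamma_a)_a .\tag{5}$$
We regard $T^b$ and $F^b$ as objects on $u_b^\perp$, where $F^b$ is again a labelled frame.

**Lemma 3.2.** *Choose $b$ with probability $|v_b|^2/k$. Then*
$$\mathbb E\,|(T-\gamma_b)u_b|^2=\frac{c(T,F)}k,\qquad\mathbb E\,c(T^b,F^b)\le c(T,F).$$

**Proof.** The probabilities sum to one because $\sum_b|v_b|^2=k$. Both assertions are additive over $l$, so we may assume $d=1$. Put
$$r_a=(T-\gamma_aI)v_a,\qquad c=\sum_a|r_a|^2,\qquad E=\sum_ar_av_a^*=T-N(F).$$
The matrix $E$ is self-adjoint. Write $u=u_b$, $Q=Q_b$ and $r=(T-\gamma_bI)u=r_b/|v_b|$. The law of $b$ gives
$$\mathbb E\,uu^*=\frac Ik,\qquad\mathbb E\,|r|^2=\frac ck,\qquad\mathbb E\,r^*Eu=\frac1k\sum_br_b^*Ev_b=\frac{\|E\|^2}k.\tag{6}$$
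The middle identity is the first assertion.

Since $Qu=0$, we have $Q(T-\gamma_aI)u=Qr$ for every $a$. The new residuals are therefore
$$Q(T-\gamma_aI)Qv_a=Qr_a-(u^*v_a)\,Qr .$$
We sum their squared norms, using $\sum_a|u^*v_a|^2=1$ and $\sum_ar_av_a^*u=Eu$. This gives
$$c(T^b,F^b)=c-\sum_a|u^*r_a|^2+|Qr|^2-2\operatorname{Re}\,(Qr)^*Eu .$$
The last two terms together equal $|Q(r-Eu)|^2-|QEu|^2$, which is at most $|r-Eu|^2$. By (6),
$$\mathbb E\sum_a|u^*r_a|^2=\frac ck,\qquad\mathbb E\,|r-Eu|^2=\frac ck-\frac{2\|E\|^2}k+\frac{\|E\|^2}k .$$
Hence $\mathbb E\,c(T^b,F^b)\le c-\|E\|^2/k\le c$. □

**Algorithm 1 (Rounding).**

*Step 0.* Take a tuple $T$ and a labelled frame $F$ on $\mathbb F^n$. Set $k:=n$ and $L_0:=0$.

*Step 1.* Among the indices $b$ with $v_b\neq0$, choose one minimizing
$$2|(T-\gamma_b)u_b|^2+L_{k-1}\,c(T^b,F^b).\tag{7}$$
Record the pair $(u_b,\gamma_b)$.

*Step 2.* If $k=1$, return the recorded basis and the tuple $N=\sum\gamma_bu_bu_b^*$ formed from the recorded pairs. Otherwise replace $(T,F,k)$ by $(T^b,F^b,k-1)$ and go to Step 1.

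**Theorem 3.1.** *For every tuple $T$ and every labelled frame $F$ over $\Gamma$, Algorithm 1 returns $N\in\mathcal N(\Gamma)$ with*
$$\|T-N\|^2\le L_n\,c(T,F).$$
*Consequently, with the infimum taken over labelled frames over $\Gamma$,*
$$\inf_Fc(T,F)\le D_\Gamma(T)^2\le L_n\inf_Fc(T,F).\tag{8}$$

**Proof.** The recorded vectors are orthonormal and their labels lie in $\Gamma$. We prove the estimate by induction on $n$.

If $n=1$, Step 1 minimizes $|(T-\gamma_b)u_b|^2=\|T-N\|^2$. By Lemma 3.2 the minimum is at most $c(T,F)$.

Let $n\ge2$, and let $b$ be the first index chosen. Write $N=\gamma_bu_bu_b^*+N'$, where $N'$ is the output for $(T^b,F^b)$. In a basis beginning with $u_b$, the first columns of the matrices $T_l-N_l$ have total squared norm $|(T-\gamma_b)u_b|^2$. The same is true of the first rows. Thus
$$\|T-N\|^2\le2|(T-\gamma_b)u_b|^2+\|T^b-N'\|^2 .$$
By induction the right side is at most (7). The minimum of (7) is at most its mean under the distribution of Lemma 3.2. That mean is at most
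$$\Big(\frac2n+L_{n-1}\Big)c(T,F)=L_n\,c(T,F).$$
The left inequality in (8) follows from (3). □

**Corollary 3.1.** *Every labelled frame $F$ over $\Gamma$ satisfies the error bound*
$$D_\Gamma(N(F))^2\le L_n\Psi(F).\tag{9}$$
*If a function $h$ on tuples is Lipschitz with modulus $\ell$, and $\rho\ge\ell\sqrt{L_n}$, then*
$$\inf_F\big\{h(N(F))+\rho\sqrt{\Psi(F)}\big\}=\inf_{N\in\mathcal N(\Gamma)}h(N).$$

**Proof.** Take $T=N(F)$ in Theorem 3.1 to get (9). In the second statement, (9) gives "$\ge$" and Lemma 3.1(b) gives "$\le$". □

**Remark 3.1.** Monotonicity removes the logarithm. Suppose that, after a rotation of $\mathbb R^2$, $\Gamma$ is the graph of a 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$. This is the case for the complementarity set. For labels $(s_a,\varphi(s_a))$ we have $|(\varphi(T_1)-\varphi(s_a)I)v_a|\le|(T_1-s_aI)v_a|$. The triangle inequality then gives $D_\Gamma(T)^2\le\|T_2-\varphi(T_1)\|^2\le2c(T,F)$, which agrees with the factor of Hou *et al.* (2026).

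**Remark 3.2.** Let $\widehat N=\sum_a\gamma_aw_aw_a^*$ be a commuting tuple on a larger finite-dimensional space. Let $P$ be an orthogonal projector of rank $n$, and let $T$ be the compression of $\widehat N$ to its range. The frame $(Pw_a,\gamma_a)_a$ has mean $T$, and (9) becomes
$$D(T)^2\le L_n\sum_l\|(I-P)\widehat N_lP\|^2 .$$
For position operators, this says that the gauge-dependent part of the spread of Marzari and Vanderbilt (1997) can always be made at most $L_n$ times the gauge-invariant part.

## 4. The Sequence of Convex Programs

It remains to find a cheap frame. The infimum in (8) involves infinitely many possible labels. We therefore solve $(\mathrm R_\Lambda)$ repeatedly, refining $\Lambda$ around the labels in use.

For $\eta\in(0,1/3]$, let
$$\mathcal G=\Big\{g\in\frac{\eta}{\lceil\sqrt d\,\rceil}\mathbb Z^d:|g|\le2\Big\}.$$
Every point of the unit ball is within $\eta/2$ of $\mathcal G$. The lattice cubes centered at the points of $\mathcal G$ lie in the ball of radius 3, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence $|\mathcal G|\le(25/\eta)^d$. The set can be listed coordinate by coordinate, since every partial vector of norm at most 2 extends by zeros.

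**Algorithm 2 (Refinement of labels).**

*Step 0.* Take rational $T$ and rational $\varepsilon,\delta\in(0,1]$. Set $\eta=\varepsilon/3$, $\tau=\delta/(8n)$ and $R=\lceil2\|T\|\rceil+1$. Let $K$ be the least integer with $n2^{-K}R\le\tau$. Let $F_0$ be the standard basis with all labels zero. Set $k:=0$.

*Step 1.* Let $\Lambda_k$ be the set of labels of $F_k$, and form
$$\Lambda_k^+=\{\gamma+2^{-j}Rg:\ \gamma\in\Lambda_k,\ 0\le j\le K,\ g\in\mathcal G\}.$$

*Step 2.* Find a feasible point of $(\mathrm R_{\Lambda_k^+})$ whose value is within $\tau^2$ of the optimum. Convert it into a labelled frame with at most $n^2$ members and no greater cost. Let $F_{k+1}$ be the cheaper of this frame and $F_k$.

*Step 3.* Set $k:=k+1$. If $k<K$, go to Step 1. Otherwise apply Algorithm 1 to $(T,F_K)$ and return its basis $U$.

**Theorem 4.1.** *Algorithm 2 returns an orthonormal basis $U$ with*
$$\operatorname{off}_U(T)\le(1+\varepsilon)\sqrt{L_n}\,D(T)+\delta .$$
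*It can be implemented deterministically in time polynomial in $(75/\varepsilon)^d$ and in the encoding length of $T,\varepsilon,\delta$.*

**Proof.** Write $D=D(T)$. Let $(w_j)$ be an optimal basis, and let $N^\circ=\sum_j\beta_jw_jw_j^*$ be the diagonal part of $T$ in this basis. For a finite set $\Lambda$, put
$$e(\Lambda)=\Big(\sum_j\operatorname{dist}(\beta_j,\Lambda)^2\Big)^{1/2}.$$
Let $s_k=c(T,F_k)^{1/2}$. Step 2 ensures that $s_k\le s_0=\|T\|$.

We first show that the labels in use are close to the points $\beta_j$. Since $\sum_a|w_j^*v_a|^2=1$ for each $j$, Lemma 2.1 gives
$$e(\Lambda_k)\le s_k+D\le2\|T\|\le R.\tag{10}$$

Next we show that refinement brings them closer. Fix $j$ and put $\sigma=\operatorname{dist}(\beta_j,\Lambda_k)\le R$. If $\sigma>2^{-K}R$, choose $i\in\{0,\dots,K\}$ with $2^{-i-1}R<\sigma\le2^{-i}R$. Then $\Lambda_k^+$ has a point within $2^{-i}R\eta/2\le\eta\sigma$ of $\beta_j$. If $\sigma\le2^{-K}R$, we use $\Lambda_k\subseteq\Lambda_k^+$. In both cases $\operatorname{dist}(\beta_j,\Lambda_k^+)\le\eta\sigma+2^{-K}R$, and so
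$$e(\Lambda_k^+)\le\eta\,e(\Lambda_k)+\tau.\tag{11}$$

Now label each $w_j$ by a point of $\Lambda_k^+$ nearest to $\beta_j$. By (3) this frame has cost $D^2+e(\Lambda_k^+)^2$. Together with (10) and (11), this yields
$$s_{k+1}\le D+e(\Lambda_k^+)+\tau\le(1+\eta)D+\eta s_k+2\tau .$$
Since $\eta\le1/3$, it follows that
$$s_K\le\frac{1+\eta}{1-\eta}D+\eta^K\|T\|+3\tau\le(1+\varepsilon)D+4\tau .$$
Theorem 3.1 and (3) give $\operatorname{off}_U(T)\le\sqrt{L_n}\,s_K$. The stated estimate follows because $4\tau\sqrt{L_n}\le8n\tau=\delta$.

We turn to the running time. The number $K$ is polynomial in the encoding length, and
$$|\Lambda_k^+|\le n^2(K+1)(75/\varepsilon)^d .$$
All labels lie in the fixed lattice $(2^{-K}R\eta/\lceil\sqrt d\,\rceil)\mathbb Z^d$ and have norm at most $2RK$. Their encoding lengths are therefore polynomial, uniformly in $k$.

Let $m=|\Lambda_k^+|$, and eliminate one block of $(\mathrm R_{\Lambda_k^+})$ using the equality constraint. The feasible set contains the ball of radius $m^{-2}$ about the point $M_\gamma=I/m$, and it lies in the ball of radius $\sqrt n$ about the origin. Gaussian elimination provides an exact separation oracle. The ellipsoid method thus finds a rational feasible point of the required accuracy in polynomial time (Grötschel *et al.*, 1988).

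A rational $LDL^*$ factorization writes each block as a sum of terms $\lambda xx^*$, with $\lambda\ge0$ and $x$ rational. Keep the vectors and their labels fixed, and minimize the cost over the weights $\lambda\ge0$ subject to $\sum\lambda xx^*=I$. This linear program has at most $n^2$ real equations. An optimal basic solution gives the frame required in Step 2, stored through its weights and rational vectors. The next semidefinite program depends only on the labels, so encoding lengths do not accumulate.

Finally, each subspace met in Algorithm 1 is the orthogonal complement of some of the rational vectors of $F_K$. Its projector is rational and has polynomial encoding length. So do the quantities (7) and the returned projectors. □

**Remark 4.1.** In exact arithmetic and for small $d$, one convex program suffices. Let $\Lambda$ be the product of the spectra of $T_1,\dots,T_d$. Since $\operatorname{dist}(\beta_{j,l},\operatorname{spec}T_l)\le|(T_l-\beta_{j,l}I)w_j|$, we have $e(\Lambda)\le D(T)$. Hence $(\mathrm R_\Lambda)$ has value at most $2D(T)^2$. In particular, one semidefinite program with at most $n^2$ blocks, followed by Algorithm 1, approximates the nearest normal matrix within the factor $\sqrt{2L_n}$.

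The advantage of Algorithm 2 is that its dependence on $d$ is $2^{O(d)}$ rather than $n^{O(d)}$. We can therefore afford $O(\log n)$ matrices, and a random projection reduces the general case to that one.

**Algorithm 3 (Arbitrarily many matrices).**

*Step 1.* Set $p=\lceil24\ln(2n^2)\rceil$, and draw $G\in\{-1,1\}^{p\times d}$ uniformly.

*Step 2.* Form $T'_q=\sum_lG_{ql}T_l$ for $q=1,\dots,p$.

*Step 3.* Apply Algorithm 2 to $T'$ with $\varepsilon=1$ and tolerance $\delta/2$. Return its basis $U$.

The following theorem is our main result.

**Theorem 4.2.** *Let $T$ be a rational tuple of real symmetric or complex Hermitian matrices, and let $\delta\in(0,1]$ be rational. Algorithm 3 runs in time polynomial in the encoding length of $T$ and $\delta$, with both $n$ and $d$ part of the input. With probability at least $1/2$, its basis satisfies*
$$\operatorname{off}_U(T)\le10\sqrt{L_n}\,D(T)+\delta/2.\tag{12}$$
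*Whenever (12) holds, every nonempty closed $\Gamma\subseteq\mathbb R^d$ satisfies*
$$\|T-N_{U,\Gamma}\|\le21\sqrt{L_n}\,D_\Gamma(T)+\delta.\tag{13}$$

**Proof.** The number $75^p$ is polynomial in $n$, so the time bound follows from Theorem 4.1.

Let $D$ and $N^\circ=\sum_j\beta_jw_jw_j^*$ be as in the previous proof. Put $N'=\sum_j(G\beta_j)w_jw_j^*$. By Lemma 2.3 and a union bound over fewer than $n^2/2$ pairs, with probability at least $3/4$,
$$|G(\beta_j-\beta_k)|^2\ge\tfrac p2|\beta_j-\beta_k|^2\quad\text{for all }j,k.\tag{14}$$
Also $\mathbb E\|T'-N'\|^2=pD^2$. By Markov's inequality, with probability at least $3/4$,
$$\|T'-N'\|\le2\sqrt p\,D.\tag{15}$$

Assume (14) and (15). The tuple $N'$ commutes, so $D(T')\le2\sqrt p\,D$. Theorem 4.1 gives
$$\operatorname{off}_U(N')\le\operatorname{off}_U(T')+\|T'-N'\|\le(2\sqrt{L_n}+1)\,2\sqrt p\,D+\delta/2 .$$
By (4) and (14), the inequality $\operatorname{off}_U(N^\circ)\le\sqrt{2/p}\,\operatorname{off}_U(N')$ holds for every basis, including one that depends on $G$. Therefore
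$$\operatorname{off}_U(T)\le D+\operatorname{off}_U(N^\circ)\le\big(1+2\sqrt2+4\sqrt{2L_n}\big)D+\delta/2 .$$
This proves (12), since $1+6\sqrt2<10$ and $L_n\ge1$. Inequality (13) follows from Lemma 2.2 and $D(T)\le D_\Gamma(T)$. □

Repeating the algorithm $r$ times and keeping the basis with the smallest $\operatorname{off}_U(T)$ reduces the failure probability to $2^{-r}$.

We now return to the inverse problem.

**Corollary 4.1.** *In (2), let $\Gamma\subseteq\mathbb R^2$ be any nonempty closed set, let the data be rational, and let $\mathcal A$ be onto. Let $\kappa$ be the ratio of the largest to the smallest singular value of $\mathcal A^*$, and let $f^\circ$ be the optimal value. For rational $\delta>0$, a feasible pair with*
$$f(\Omega,Z)\le200\,\kappa^2L_n\,f^\circ+\delta$$
*can be found in deterministic polynomial time, apart from $n$ nearest-point computations in a copy of $\Gamma$ whose first coordinate is rescaled.*

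**Proof.** Let $C$ minimize $|\mathcal A^*C+c^0|$, with residual norm $r_0$. Compute a rational $\sigma$ with $\sigma\le\sigma_{\min}(\mathcal A^*)\le2\sigma$. Put
$$T=(\sigma C,-U^0),\qquad\Gamma'=\{(\sigma\omega,z):(\omega,z)\in\Gamma\},\qquad q=\|(\sigma\Omega,Z)-T\|^2 .$$
Then $r_0^2+q\le2f(\Omega,Z)\le r_0^2+4\kappa^2q$. In particular $r_0^2+D_{\Gamma'}(T)^2\le2f^\circ$.

Apply Theorem 4.1 with $d=2$, $\varepsilon=1$ and tolerance $\delta'$, followed by Lemma 2.2. This gives a feasible pair with $\sqrt q\le5\sqrt{L_n}\,D_{\Gamma'}(T)+2\delta'$. Hence $f\le200\kappa^2L_nf^\circ+16\kappa^2\delta'^2$. Since $\log\kappa$ is polynomially bounded in the encoding length, a tolerance $\delta'$ of polynomial length makes the last term at most $\delta$. □

## 5. A Worst-Case Example

In this section $\mathbb F=\mathbb C$, $d=2$ and $\Gamma=\mathbb R^2$, which we identify with $\mathbb C$.

**Example 5.1.** Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb C^n$. Define
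$$Ae_0=0,\qquad Ae_k=\sqrt{k/n}\;e_{k-1}\quad(1\le k\le n-1).$$
Write $A=X+\mathrm iY$ with $X$ and $Y$ Hermitian, and put $T=(X,Y)$. Then $D(T)$ is the distance from $A$ to the normal matrices, and $\|X\|_{\rm op},\|Y\|_{\rm op}\le1$.

**Theorem 5.1.** *In Example 5.1 there is a labelled frame $F$ with $N(F)=T$ and $c(T,F)=\Psi(F)=1$, whereas*
$$\frac{\log_2n-20}{8192\,\pi}\le D(T)^2\le L_n .$$
*Thus, over $\mathbb C$, the factor $L_n$ in (8) and (9) cannot be replaced by $o(\log n)$.*

A logarithmic loss of this kind is known for finite Gabor bases (Nitzan and Olsen, 2019). Here the basis is arbitrary. The proof uses two lemmas. The first lets us add the contributions of different scales.

**Lemma 5.1.** *For Hermitian matrices $X$ and $X'$,*
$$\sum_{j\ge0}4^{-j}\big\|e^{\mathrm i2^jX}-e^{\mathrm i2^jX'}\big\|_4^4\le8\|X-X'\|^2 .$$

**Proof.** Let $U,V$ be unitary and $\Delta=U-V$. Then $U^2-V^2=U\Delta+\Delta V$. The parallelogram law gives
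$$4\|\Delta\|^2-\|U^2-V^2\|^2=\|U\Delta-\Delta V\|^2=\|UV^*+U^*V-2I\|^2 .$$
The Hermitian part of the last matrix is $-\frac12(\Delta\Delta^*+\Delta^*\Delta)$, whose squared norm is at least $\frac12\|\Delta\|_4^4$. With $\Delta_a=e^{\mathrm iaX}-e^{\mathrm iaX'}$, we obtain
$$\frac{\|\Delta_a\|_4^4}{8a^2}\le\frac{\|\Delta_a\|^2}{a^2}-\frac{\|\Delta_{2a}\|^2}{(2a)^2}.$$
Sum over $a=2^j$ and use $\|\Delta_1\|\le\|X-X'\|$. □

The second lemma is a quantitative form of the winding number argument of Kazhdan (1982) and Exel and Loring (1989). For a unitary matrix $W$, put
$$\chi(W)=\operatorname{Im}\operatorname{tr}\big(2W-\tfrac14W^2\big).$$

**Lemma 5.2.** *If $U,V,U',V'$ are unitary and $U'V'=V'U'$, then*
$$|\chi(UVU^*V^*)|\le128\pi\big(\|U-U'\|_4^4+\|V-V'\|_4^4\big).$$

**Proof.** Write $U=e^{\mathrm iH_1}U'$ and $V=e^{\mathrm iH_2}V'$, with $H_1,H_2$ Hermitian of spectral norm at most $\pi$. For $t\in[0,1]$, put
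$$U_t=e^{\mathrm itH_1}U',\qquad V_t=e^{\mathrm itH_2}V',\qquad W_t=U_tV_tU_t^*V_t^* .$$
Since $|e^{\mathrm it\theta}-1|\le|e^{\mathrm i\theta}-1|$ for $|\theta|\le\pi$, we have
$$\|W_t-I\|_4=\|U_tV_t-V_tU_t\|_4\le2\|U-U'\|_4+2\|V-V'\|_4 .\tag{16}$$
Moreover $\dot W_t=\mathrm iS_tW_t$, where $S_t$ is a sum of unitary conjugates of $H_1,H_2,-H_1,-H_2$. Thus $\operatorname{tr}S_t=0$ and $\|S_t\|_{\rm op}\le4\pi$. The identity $2\cos\theta-\frac12\cos2\theta=\frac32-\frac14|e^{\mathrm i\theta}-1|^4$ now gives
$$\frac{d}{dt}\chi(W_t)=\operatorname{Re}\operatorname{tr}\big(S_t(2W_t-\tfrac12W_t^2)\big)=-\tfrac14\operatorname{tr}\Big(S_t\big((W_t-I)^*(W_t-I)\big)^2\Big).$$
This is at most $\pi\|W_t-I\|_4^4$ in absolute value. Integrate from $W_0=I$, and use (16) together with $(x+y)^4\le8(x^4+y^4)$. □

**Proof of Theorem 5.1.** Let $z$ be a standard complex Gaussian variable, so that $\mathbb E\,z^j\bar z^k=k!$ if $j=k$, and $0$ otherwise. Give the vector $v(z)=(z^k/\sqrt{k!})_{k=0}^{n-1}$ the label $\gamma=z/\sqrt n$. Then
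$$\mathbb E\,vv^*=I,\qquad\mathbb E\,\gamma vv^*=A,\qquad\mathbb E\,|\gamma|^2|v|^2=\sum_{k=0}^{n-1}\frac{k+1}n=\|A\|^2+1 .$$
The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. So these three expectations are reproduced by one finite convex combination. Absorbing the weights into the vectors gives a frame with $N(F)=T$ and $\Psi(F)=1$. Theorem 3.1 yields $D(T)^2\le L_n$.

For the lower bound, let $1\le a\le\sqrt n$ and put
$$W(a)=e^{\mathrm iaX}e^{\mathrm iaY}e^{-\mathrm iaX}e^{-\mathrm iaY},\qquad\theta=\frac{a^2}{2n}\le\frac12 .$$
We claim that
$$\|W(a)-e^{-\mathrm i\theta}I\|_1\le56a.\tag{17}$$

Expand $W(a)=\sum_ma^mW_m$. Each $W_m$ is a homogeneous polynomial of degree $m$ in $X$ and $Y$, and $\|W_m\|_{\rm op}\le4^m/m!$. Extend the formula for $A$ to all $k\ge0$, acting on finitely supported sequences. The extended operators satisfy $XY-YX=\frac{\mathrm i}{2n}I$. For them, $W(a)=e^{-\mathrm ia^2/(2n)}I$ as a formal power series in $a$.

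If $k+m\le n-1$, a word of length $m$ applied to $e_k$ does not reach the truncation. So, with $j=n-k$, the series of $W(a)e_k$ and $e^{-\mathrm i\theta}e_k$ agree in all degrees below $j$. It follows that
$$|(W(a)-e^{-\mathrm i\theta}I)e_k|\le\sum_{m\ge j}\frac{(4a)^m}{m!}+\sum_{l\ge j/2}\theta^l\le2^{-j}e^{8a}+2\cdot2^{-j/2}.$$
For $j\ge24a$ this is at most $3\cdot2^{-j/2}$. Each remaining column has norm at most 2. The nuclear norm is at most the sum of the column norms, which is at most $48a+8$. This proves (17).

By (17), $|\chi(W(a))-\chi(e^{-\mathrm i\theta}I)|\le(2+\frac12)\,56a=140a$. Also
$$|\chi(e^{-\mathrm i\theta}I)|=n\big(2\sin\theta-\tfrac14\sin2\theta\big)\ge\tfrac32n\sin\theta\ge n\theta=\frac{a^2}2 .$$
Hence $|\chi(W(a))|\ge a^2/4$ whenever $2^{10}\le a\le\sqrt n$.

Let $(X',Y')$ be a commuting Hermitian pair nearest to $T$. For each such $a$, Lemma 5.2 gives
$$a^{-2}\Big(\|e^{\mathrm iaX}-e^{\mathrm iaX'}\|_4^4+\|e^{\mathrm iaY}-e^{\mathrm iaY'}\|_4^4\Big)\ge\frac1{512\pi}.$$
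The interval $[2^{10},\sqrt n\,]$ contains at least $\frac12\log_2n-10$ powers of two. Summing over them and applying Lemma 5.1 to both matrices, we get
$$8D(T)^2\ge\frac{\frac12\log_2n-10}{512\pi},$$
which is the asserted lower bound. □

## 6. Conclusions

We have shown that the common eigenbasis in Problem (1) can be chosen in randomized polynomial time with a loss of $O(\sqrt{\log n})$ in distance, up to an additive tolerance. One basis serves every closed constraint set $\Gamma$, and the number of matrices is unrestricted. For two matrices the method is deterministic. It covers the nearest normal matrix and, when $\mathcal A$ is onto, the inverse problem (2) with an additional factor depending on the conditioning of $\mathcal A$.

Two questions remain open. The first is whether some other polynomial-time method achieves a constant factor. By Theorem 5.1, its analysis over $\mathbb C$ would need a stronger lower bound than (8). The second is whether the logarithm in (8) is necessary for real symmetric matrices.
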